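# The Price of a Prior-Free Credal Envelope: Lower Bounds Under a Correct Gaussian Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The CREDO method of Cabezas et al. (2026) trims a posterior at level $\gamma$ to build an envelope for the central $1-\alpha_0$ conditional interval. This credal guarantee depends on the prior. We study the cost of requiring it under every prior, on average over the data and the test covariate. Throughout, covariates are nonatomic and no bound is placed on how fast the conditional law varies with them.

A correct Gaussian likelihood helps very little. Suppose the mean and variance may vary, and the rule is stable, meaning that it is asymptotically unchanged when the sample is redrawn. Under an explicit smallness condition on $\gamma$, each endpoint must on average reach the quantile at tail level $(\alpha_0/2)(\gamma/2)$. Conformal prediction attains this with no model at all. Randomized rules can enlarge the tail level by a factor $e$, and no more, as the two levels tend to zero at polynomially related rates. We also find the exact cost under constant variance, under a similar smallness condition. The main inequality comes from stochastic localization and also covers log-concave and Gaussian-mixture likelihoods.

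## 1 Introduction

A prediction interval may be wide because the response is noisy or because its conditional law is poorly known. Cabezas et al. (2026) separate these causes with a credal envelope $[\ell(x),u(x)]$. Its upper endpoint is the posterior $(1-\gamma/2)$-quantile of the conditional $(1-\alpha_0/2)$-quantile, and its lower endpoint is defined symmetrically. Their method, CREDO, then applies a conformal shift.

They prove three kinds of guarantee. With posterior probability at least $1-\gamma$, the envelope has conditional coverage at least $1-\alpha_0$, which gives their Theorem 3.2. The shifted interval has marginal coverage under every distribution (their Theorem 3.3). Under posterior consistency and regularity, it converges to the oracle interval (their Theorem 3.4).

Only the first guarantee concerns epistemic uncertainty, and it is tied to one prior. The authors suggest using several priors as an extension. We ask how narrow the envelope can be if the guarantee must hold for all of them.

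The known impossibility results concern methods that are valid for arbitrary conditional laws. CREDO takes the likelihood as correct, and its BART version uses heteroscedastic Gaussian noise. One might expect so strong an assumption to lower the cost substantially. We show that it does not.

Table 1 summarizes the results. Write $a=\alpha_0/2$ and $g=\gamma/2$, and let $z_p$ be the upper $p$-quantile of $N(0,1)$. The *reach* of an endpoint is its distance from the true mean, in true standard deviations.

| What is assumed | Rules allowed | Least limiting mean reach | At $\alpha_0=\gamma=0.1$ |
|---|---|---|---|
| The true law | oracle | $z_a$ | 1.645 |
| Gaussian, unknown constant variance | all | $\sqrt{z_a^2+z_g^2}$ | 2.326 |
| Gaussian, varying variance | all | $z_{(e+o(1))ag}$ as $a\to0$, $g=a^c$ | not determined |
| Gaussian, varying variance | stable | $z_{ag}$ | 2.807 |
| Nothing | all | $z_{ag}$ | 2.807 |

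**Table 1.** Cost of a prior-free guarantee at a Gaussian truth, with nonatomic covariates and no bound on derivatives. The second row needs condition (6), and the last two need condition (4). Both conditions hold at $\alpha_0=\gamma=0.1$.

### 1.1 Novelty

**A lower bound inside the likelihood family.** We bound the worst-case failure probability of every interval rule, at every sample size, over any class closed under Gaussian tilts. The bound is evaluated at a light-tailed member of the class. It determines CREDO's limiting worst-case failure probability over smooth Gaussian regressions, whenever CREDO recovers the oracle at one of them.

**The value of the Gaussian assumption.** With varying variance, Gaussianity gives stable rules no gain over the distribution-free optimum, under condition (4). For general rules it gives exactly a factor $e$ in the small-level limit of Table 1. We construct a rule that attains this factor and is valid in finite samples.

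**The role of heteroscedasticity.** When $\gamma=\alpha_0\to0$, the lower bound for general rules already holds if the noise level may vary by a fixed factor above $\sqrt2$. With constant variance and condition (6), the two levels instead combine in quadrature.

### 1.2 Relation to Other Work

**Distribution-Free Inference.** Nontrivial conditional coverage at every nonatomic covariate value is impossible without assumptions (Vovk, 2012; Lei and Wasserman, 2014; Tibshirani et al., 2026). Barber et al. (2021) show that distribution-free coverage $1-\alpha$ on all covariate sets of mass $\delta$ essentially costs marginal level $\alpha\delta$.

The closest work is Medarametla and Candès (2021). They prove that conformal prediction at the product level $ag$ bounds a conditional quantile with error probability $g$. They also give a special distribution on which that algorithm is tight. Their lower bound for arbitrary algorithms forces only level $g$, as does the version for medians in Angelopoulos et al. (2024a, Theorem 11.4). We close this gap for one-sided bounds at Gaussian truths, and show how much of the bound survives when validity is required only for Gaussian laws. The collision argument in Lemma A.2 is standard in this literature (Barber, 2020; Lee and Barber, 2021).

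**Splitting a Distribution.** The probability $p/a$ of raising a belief from $p$ to $a$ is familiar from Bayesian persuasion (Kamenica and Gentzkow, 2011). The unconstrained splitting in Theorem 3.3(i) is of the kind used for posterior quantiles by Yang and Zentefis (2024). To keep every piece inside a given family, we use the stochastic localization of Eldan (2013), in the form given by El Alaoui and Montanari (2022). We know of no earlier use of it for coverage lower bounds.

**Calibration.** Our randomized rule uses conformal risk control (Angelopoulos et al., 2024b), and its exponential perturbation is related to the randomized Markov inequality of Ramdas and Manole (2023). Our constant-variance rule inverts a confidence band for the residual law, as in Ignatiadis and Wager (2022), with the noise variance also unknown.

## 2 Methods

Fix a nonatomic law $P_X$ on $\mathbb R^d$. Under a conditional law (kernel) $F(\cdot\mid x)$, the data $D$ are $n$ i.i.d. pairs, and $X\sim P_X$ is a new covariate. A *rule* returns a closed interval $C(x)$, possibly empty or unbounded. It depends measurably on $x$, on $D$ and on an independent random seed. For $a\in(0,1)$, its failure probability is
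$$
\Delta_a(C,F)=\mathbb P_F\big(F(C(X)^c\mid X)>a\big).
$$
We call $C$ **$(a,g)$-honest over $\mathcal F$** if $\Delta_a(C,F)\le g$ for every $F\in\mathcal F$. Equivalently, under every prior on $\mathcal F$, the posterior probability of failure has mean at most $g$.

Taking $(a,g)=(\alpha_0,\gamma)$ gives the prior-free form of the envelope's coverage guarantee. Taking $C=(-\infty,u]$ and $(a,g)=(\alpha_0/2,\gamma/2)$ gives the prior-free form of endpoint trimming, since failure then means $F^{-1}(1-a\mid X)>u(X)$. Lower endpoints are symmetric.

**High-level idea.** The lower bound at a kernel $F_0$ has three steps.

1. At each $x$, reveal a draw from $F_0(\cdot\mid x)$ gradually through Gaussian noise. Its conditional law stays in the likelihood family and averages to $F_0(\cdot\mid x)$.
2. Stop when this law puts mass just above $a$ outside a given interval. The mass moves continuously, so nothing is lost to overshoot.
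3. Use independent stopped laws on many small cells of covariate space. The sample then looks as if it came from $F_0$.

### 2.1 Likelihood classes

Let $\mathcal P$ be the class of all kernels. Let $\mathcal G$ consist of the kernels $N(\mu(x),\sigma(x)^2)$ with $\mu$ and $\sigma>0$ smooth. Here *smooth* means infinitely differentiable, with no bound on the derivatives. Let $\mathcal H\subset\mathcal G$ be the subclass with constant $\sigma$.

For a law $Q$ on $\mathbb R$ and $(r,\xi)\in\Lambda:=\{(0,0)\}\cup((0,\infty)\times\mathbb R)$, define the tilt
$$
Q^{r,\xi}(dy)\propto e^{\xi y-ry^2/2}\,Q(dy).
$$
A class $\mathcal F$ is **tilt-closed** if it contains $x\mapsto F(\cdot\mid x)^{r(x),\xi(x)}$ whenever $F\in\mathcal F$ and the functions $r>0$ and $\xi$ are smooth. Completing the square shows that $\mathcal G$ is tilt-closed. So are $K$-component Gaussian mixtures with smooth parameters, and kernels with log-concave densities.

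A law is *light-tailed* if its moment generating function is finite near zero, and a kernel is light-tailed if this holds at every $x$. All three examples consist of light-tailed kernels.

### 2.2 Reach and stability

Let $Z\sim N(0,1)$, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. At $F_0=N(\mu_0,\sigma_0^2)\in\mathcal G$, the **reach** of an upper endpoint $u_n$ is
$$
W_n=\frac{u_n(X)-\mu_0(X)}{\sigma_0(X)}.
$$
We measure cost by $\mathbb E W_n^+$, so a rule gains nothing by occasionally reporting a very low endpoint.

Let $W_n'$ use the same $X$ with an independent sample and seed. The sequence is **stable at $F_0$** if $\mathbb P(W_n>W_n'+\varepsilon)\to0$ for every $\varepsilon>0$. This holds whenever $u_n(x)$ converges in probability to a finite nonrandom function, as in CREDO's oracle theorem.

### 2.3 A family of calibrated endpoints

Split the data into two halves. On the first, fit $\hat\mu$ and $\hat\sigma>0$ such that $\hat\mu(X)\to\mu_0(X)$ and $\hat\sigma(X)\to\sigma_0(X)$ in probability at every $F_0\in\mathcal G$. Nearest-neighbour means and standard deviations have this property. On the second half, of size $m$, compute $R_i=(Y_i-\hat\mu(X_i))/\hat\sigma(X_i)$.

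Let $w$ be bounded, nondecreasing and left-continuous, with $w(-\infty)=0$ and $\bar w:=\sup w>g$. Let $V$ be an independent real random variable. With $\inf\emptyset=\infty$, set
$$
\hat s=\inf\Big\{s:\ \bar w+\sum_{i=1}^m w(R_i-s)\le g(m+1)\Big\},\qquad u(x)=\hat\mu(x)+\hat\sigma(x)(\hat s+V).\tag{1}
$$
The choice $w(y)=a^{-1}\mathbb I\{y>0\}$, $V=0$ is split conformal prediction at level $ag$.

Our randomized rule has a parameter $\varepsilon\in(0,1/2)$. With $z=z_a$, $t=z_{ag}$ and $\zeta$ standard exponential, it uses
$$
w(y)=\frac{\mathbb I\{y>0\}}{a}+2e^{(1-\varepsilon^2)z^2/2}\min\{e^{ty},1\},\qquad V=-\frac{\min\{\zeta,1/\varepsilon\}}{(1+2\varepsilon)t}.\tag{2}
$$

## 3 Theory

Our main inequality says that a rule which often fits inside a benchmark interval at one kernel must often fail at another kernel of the same class. All proofs are in the Appendix.

**Theorem 3.1.** *Let $\mathcal F$ be tilt-closed and let $F_0\in\mathcal F$ be light-tailed. Let $A(x)$ be a nonrandom measurable family of closed intervals, and put $p(x)=F_0(A(x)^c\mid x)$. For every $n$, every $a\in(0,1)$ and every rule $C$,*
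$$
\sup_{F\in\mathcal F}\Delta_a(C,F)\ \ge\ \mathbb E_{F_0}\Big[\mathbb I\{C(X)\subseteq A(X)\}\,\min\Big\{1,\frac{p(X)}a\Big\}\Big].\tag{3}
$$

The bound is asymptotically exact for rules that are calibrated and recover the oracle.

**Corollary 3.2.** *Suppose the rules $C_n$ have marginal coverage at least $1-\alpha$ throughout $\mathcal G$. Suppose that, at some $F_0\in\mathcal G$ and for almost every $x$, their endpoints converge in probability to the conditional $\alpha/2$ and $1-\alpha/2$ quantiles. Then for every $a\in[\alpha,1)$,*
$$
\lim_{n\to\infty}\ \sup_{F\in\mathcal G}\Delta_a(C_n,F)=\frac{\alpha}{a}.
$$

This applies to CREDO whenever the hypotheses of its oracle theorem hold at one Gaussian truth. Take $\alpha=0.1$. For each large $n$, some smooth Gaussian regression then makes the conditional coverage fall below 80% with probability close to one half.

We next ask how wide an honest endpoint must be. For the remaining results, $a,g\in(0,1/2)$, $z=z_a$, $t=z_{ag}$, and "honest" means $(a,g)$-honest at every sample size. Reach is evaluated at an arbitrary $F_0\in\mathcal G$, to which the rule may be tailored.

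**Theorem 3.3.** *Assume*
$$
g(t^2+2)\le1.\tag{4}
$$

*(i) If $u_n$ is honest over $\mathcal P$, then $\mathbb EW_n^+\ge t$ for every $n$.*

*(ii) If $u_n$ is honest over $\mathcal G$ and stable at $F_0$, then $\liminf_n\mathbb EW_n^+\ge t$.*

*(iii) Split conformal prediction at level $ag$ is honest over $\mathcal P$, and its reach converges to $t$ in probability.*

The honesty in (iii) is due to Medarametla and Candès (2021). Parts (i) and (ii) show that their product level is optimal.

Stability cannot be dropped from (ii). The stopping rule behind Theorem 3.1 targets one benchmark, and a random endpoint can partly evade it.

**Theorem 3.4.** *Fix $c>0$, and let $a\to0$ with $g=a^c$. The $o(1)$ terms below depend only on $a$ and $c$.*

*(i) If $u_n$ is honest over $\mathcal G$, then for every $n$,*
$$
\mathbb EW_n^+\ \ge\ t-\frac{1+o(1)}{t}\ =\ z_{(e+o(1))ag}.\tag{5}
$$

*(ii) For small $a$ and a suitable $\varepsilon=\varepsilon(a)\to0$, the rule (1)–(2) is honest over $\mathcal G$. As $n\to\infty$, its reach converges in distribution to a bounded positive variable with mean $t-(1+o(1))/t$.*

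Condition (4) holds eventually in this regime. By Theorem 3.3, the gain therefore requires both a restricted likelihood and an unstable endpoint.

The lower bound does not rely on nearly noiseless alternatives. For $\rho\in(0,1)$, let $\mathcal G_\rho$ consist of the members of $\mathcal G$ with $\rho\sigma_0\le\sigma\le\sigma_0$.

**Theorem 3.5.** *If $u_n$ is honest over $\mathcal G_\rho$, then for every $n$ and every $s\ge z$,*
$$
\mathbb P(W_n\le s)\;\bar\Phi(s)\;\Phi\Big(\frac{z-\rho s}{\sqrt{1-\rho^2}}\Big)\le ag.
$$
*In the regime of Theorem 3.4, the bound (5) therefore holds over $\mathcal G_\rho$ for each fixed $\rho<(1+c)^{-1/2}$, with $o(1)$ also depending on $\rho$.*

Constant variance gives a different answer, which is still strictly above the oracle.

**Theorem 3.6.** *Let $F_0\in\mathcal H$ and $h=\sqrt{z_a^2+z_g^2}$. If*
$$
g+h^2\varphi(z_g)/z_g\le\tfrac12,\tag{6}
$$
*then every endpoint honest over $\mathcal H$ has $\mathbb EW_n^+\ge h$ for every $n$. Conversely, one rule is honest over $\mathcal H$ and has $W_n\to h$ in probability at every $F_0\in\mathcal H$.*

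Each lower bound on mean reach comes from an inequality for the law of $W_n$ that passes to weak limits. It therefore also bounds the cost of any limit in distribution, which is the sense in which the constructions match it.

## 4 Final Remarks

With nonatomic covariates, CREDO's credal guarantee cannot be extended to all priors on smooth Gaussian regressions while keeping its oracle limit. At $\alpha_0=\gamma=0.1$, a stable prior-free endpoint must on average lie about 71% farther from the mean than the oracle endpoint, however large the sample. An epistemic term that vanishes thus depends on assumptions about how the conditional law varies with $x$, even when the likelihood is right.

Our hard kernels have on the order of $n^2$ pieces before smoothing, so the results do not cover a fixed smoothness ball. We have also not determined the optimal reach of randomized rules over $\mathcal G$ at fixed $(a,g)$.

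# Appendix

## A Proofs

We use the standard hazard bounds
$$
s\le\varphi(s)/\bar\Phi(s)\le s+1/s\qquad(s>0).\tag{7}
$$

Let $\overline{\mathcal F}$ be the set of kernels $F$ for which some sequence $F_k\in\mathcal F$ satisfies $F_k(\cdot\mid x)\to F(\cdot\mid x)$ in total variation for $P_X$-almost every $x$.

By Lusin's theorem and mollification, a measurable function with values in a nondegenerate interval is an almost-everywhere limit of smooth functions with values in its interior. So the closures of $\mathcal G$, $\mathcal G_\rho$ and $\mathcal H$ contain the corresponding kernels with measurable parameters.

For light-tailed $Q$, dominated convergence shows that $(r,\xi)\mapsto Q^{r,\xi}$ is continuous in total variation on $\Lambda$. In the setting of Theorem 3.1, $\overline{\mathcal F}$ therefore contains every measurable $\Lambda$-valued tilt of $F_0$.

**Lemma A.1 (Smoothing).** *The suprema of $\Delta_a(C,\cdot)$ over $\mathcal F$ and over $\overline{\mathcal F}$ are equal.*

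*Proof.* Let $F_k\to F$ as above. The law of the data converges in total variation, so
$$
\Delta_a(C,F_k)=\mathbb P_F\big(F_k(C(X)^c\mid X)>a\big)+o(1).
$$
Almost surely, $F_k(C(X)^c\mid X)\to F(C(X)^c\mid X)$. Since failure is defined by a strict inequality, Fatou's lemma gives $\Delta_a(C,F)\le\liminf_k\Delta_a(C,F_k)$. ∎

**Lemma A.2 (Hiding a mixture).** *Let $K_\omega(\cdot\mid x)$ be jointly measurable kernels indexed by a random element $\omega$, with $\mathbb EK_\omega(\cdot\mid x)=F_0(\cdot\mid x)$ for all $x$. Suppose $\overline{\mathcal F}$ contains every kernel that equals some $K_{\omega_j}$ on each cell of a finite measurable partition. Then*
$$
\sup_{F\in\mathcal F}\Delta_a(C,F)\ge\mathbb P_{F_0}\big(K_\omega(C(X)^c\mid X)>a\big),
$$
*where $\omega$ is independent of the data, the seed and $X$.*

*Proof.* Since $P_X$ is nonatomic, there is a partition into $N$ cells of mass $1/N$. Draw independent copies $\omega_1,\dots,\omega_N$ of $\omega$. Let $K=K_{\omega_j}$ on cell $j$, and generate the data from $K$.

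Condition on $X_1,\dots,X_n,X$. If they lie in distinct cells, the responses are independent with laws $F_0(\cdot\mid X_i)$. They are also independent of the $\omega_j$ attached to the cell of $X$. The conditional failure probability then equals the conditional probability of the event in the statement.

Two covariates share a cell with probability at most $n(n+1)/(2N)$. So $\mathbb E\Delta_a(C,K)$ is at least the claimed bound minus this amount. Apply Lemma A.1 and let $N\to\infty$. ∎

**Lemma A.3 (Localization).** *Let $Q$ be light-tailed, $B$ a Borel set and $b\in(0,1)$. Let $Y\sim Q$, and let $\beta$ be an independent Brownian motion. Put*
$$
\xi_r=rY+\beta_r,\qquad Q_r=Q^{r,\xi_r},\qquad \tau=\inf\{r\ge0:Q_r(B)\ge b\}.
$$
*Then $\mathbb EQ_{\tau\wedge S}=Q$ for every finite $S$. Moreover, $\mathbb P(\tau<\infty)=\min\{1,Q(B)/b\}$, and $Q_\tau(B)\ge b$ on this event.*

*Proof.* Given $Y=y$, the path $(\xi_v)_{v\le r}$ has density $e^{y\xi_r-ry^2/2}$ with respect to Wiener measure. By Bayes' formula, $Q_r$ is the law of $Y$ given this path. Hence $Q_r(B')$ is a bounded martingale for each Borel set $B'$. It is continuous because the tilt is continuous on $\Lambda$. Optional stopping gives the first claim, and continuity gives the last.

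If $Q(B)\ge b$, then $\tau=0$. Otherwise, continuity gives $Q_\tau(B)=b$ on $\{\tau<\infty\}$. Since $\xi_r/r\to Y$, martingale convergence gives $Q_r(B)\to\mathbb I\{Y\in B\}$ almost surely. On $\{\tau=\infty\}$ this limit is at most $b<1$, so it is zero. Letting $S\to\infty$ in $\mathbb EQ_{\tau\wedge S}(B)=Q(B)$ yields $b\,\mathbb P(\tau<\infty)=Q(B)$. ∎

**Proof of Theorem 3.1.** Fix $b\in(a,1)$ and $S<\infty$. Let $\omega=(U,\beta)$, with $U$ uniform on $(0,1)$ and independent of $\beta$. At each $x$, apply Lemma A.3 with
$$
Q=F_0(\cdot\mid x),\qquad Y=F_0^{-1}(U\mid x),\qquad B=A(x)^c,
$$
and set $K_\omega(\cdot\mid x)=Q_{\tau\wedge S}$.

The process $Q_r(B)$ is measurable in $(x,\omega)$ and continuous in $r$. So $\tau$ and $K_\omega$ are jointly measurable. Patching these kernels on a finite partition gives a measurable tilt of $F_0$, and Lemma A.2 applies.

If $C(X)\subseteq A(X)$ and $\tau\le S$, then $K_\omega(C(X)^c\mid X)\ge b>a$. These two events are independent given $X$. Thus
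$$
\sup_{F\in\mathcal F}\Delta_a(C,F)\ge\mathbb E_{F_0}\big[\mathbb I\{C(X)\subseteq A(X)\}\,\mathbb P(\tau\le S\mid X)\big].
$$
Let $S\to\infty$ and then $b\downarrow a$. ∎

**Proof of Corollary 3.2.** Marginal coverage and Markov's inequality give $\Delta_a(C_n,F)\le\alpha/a$ on $\mathcal G$.

For the reverse bound, let $A(x)$ be the oracle interval extended by $\varepsilon\sigma_0(x)$ on each side. By dominated convergence, $\mathbb P_{F_0}(C_n(X)\subseteq A(X))\to1$. By (3), the lower limit of the supremum is at least $2\bar\Phi(z_{\alpha/2}+\varepsilon)/a$. Let $\varepsilon\downarrow0$. ∎

**Lemma A.4 (Calibration).** *Consider the rule (1).*

*(a) If $w(y)=a^{-1}\mathbb I\{y>0\}$ and $V=0$, it is honest over $\mathcal P$.*

*(b) It is honest over $\mathcal G$ whenever*
$$
\mathbb E\,w\big(q+\sigma(Z-z)\big)\ge\mathbb P(V<q)\qquad\text{for all }q\in\mathbb R,\ \sigma>0.\tag{8}
$$

*(c) At each $F_0\in\mathcal G$, its reach converges in distribution to $s^\star+V$. Here $s^\star$ is the unique solution of $\Psi(s):=\mathbb Ew(Z-s)=g$.*

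*Proof.* We first recall the conformal risk control argument. Let $R_{m+1}$ be the residual of the test pair, and put
$$
s'=\inf\Big\{s:\sum_{i=1}^{m+1}w(R_i-s)\le g(m+1)\Big\}.
$$
This number is finite, symmetric in the residuals, and at most $\hat s$. The infimum is attained because $w$ is left-continuous. By exchangeability,
$$
\mathbb Ew(R_{m+1}-\hat s)\le\mathbb Ew(R_{m+1}-s')\le g.
$$
It suffices to bound the conditional failure probability given $(X,D)$ by $\mathbb E[w(R_{m+1}-\hat s)\mid X,D]$. There is no failure when $\hat s=\infty$, so assume $\hat s$ is finite.

In (a), failure means that this conditional expectation exceeds one. In (b), let $q$ be the conditional $(1-a)$-quantile of $R_{m+1}-\hat s$. This variable has the conditional law of $q+\sigma(Z-z)$ for some $\sigma>0$. Failure means $V<q$, so (8) gives the bound.

For (c), note that $\Psi$ is continuous and decreases strictly from $\bar w$ to $0$. Let $Z_i=(Y_i-\mu_0(X_i))/\sigma_0(X_i)$. By consistency, $R_1-Z_1\to0$ in probability. Since $w$ is bounded and almost everywhere continuous, $\mathbb E|w(R_1-s)-w(Z_1-s)|\to0$. Hence $m^{-1}\sum_iw(R_i-s)\to\Psi(s)$ in probability for each $s$. Monotonicity gives $\hat s\to s^\star$, and Slutsky's theorem finishes the proof. ∎

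**Proof of Theorem 3.3.** Put $\psi(s)=\min\{1,\bar\Phi(s)/a\}$ and $\kappa=\varphi(t)/a$. We claim that
$$
\psi(s)\ge g+\kappa(t-s^+)\qquad\text{for all }s.\tag{9}
$$
By (7) and (4), the right side is at most $g+\kappa t\le g(t^2+2)\le1$. This settles the case $\psi(s)=1$. Otherwise $s>0$, and (9) is the tangent inequality at $t$ for $\bar\Phi/a$, which is convex on $[0,\infty)$. It remains to bound $\mathbb E\psi(W_n)$.

*(i)* Fix $b\in(a,1)$, and draw $\omega$ from the law of $Z$ given $Z>z_b$. Let $Z'$ equal $\omega$ with probability $b$, and otherwise follow the law of $Z$ given $Z\le z_b$. Let $K_\omega(\cdot\mid x)$ be the law of $\mu_0(x)+\sigma_0(x)Z'$ given $\omega$.

These kernels average to $F_0$, and the endpoint fails whenever $\omega>W_n$. Lemma A.2 gives $\mathbb E\min\{1,\bar\Phi(W_n)/b\}\le g$. Let $b\downarrow a$ and use (9).

*(ii)* Let $u_n'$ be the endpoint built from an independent sample and seed. Condition on these, and apply Theorem 3.1 with $A(x)=(-\infty,u_n'(x)+\varepsilon\sigma_0(x)]$. Averaging gives
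$$
\mathbb E\big[\mathbb I\{W_n\le W_n'+\varepsilon\}\,\psi(W_n'+\varepsilon)\big]\le g.
$$
The function $\psi$ is at most one and $(1/a)$-Lipschitz, and $W_n'$ has the law of $W_n$. Therefore
$$
\mathbb E\psi(W_n)\le g+\varepsilon/a+\mathbb P(W_n>W_n'+\varepsilon).
$$
Stability gives $\limsup_n\mathbb E\psi(W_n)\le g$. Now use (9).

*(iii)* Apply Lemma A.4(a) and (c). Here $\Psi=\bar\Phi/a$, so $s^\star=t$. ∎

**Proof of Theorem 3.4.** In this regime $z^2\sim2\log(1/a)$ and $t^2\sim(1+c)z^2$. In particular, $gt^2\to0$.

**Step 1: the lower bound.** Theorem 3.1 with $A=(-\infty,\mu_0+s\sigma_0]$ gives $\mathbb P(W_n\le s)\le g/\psi(s)$. Integrating over $[0,t]$,
$$
\mathbb EW_n^+\ge t-gz-\int_z^t\frac{\bar\Phi(t)}{\bar\Phi(s)}\,ds.\tag{10}
$$
By (7), the integrand is at most $e^{(s^2-t^2)/2}$. By l'Hôpital's rule, $\int_0^te^{s^2/2}ds\sim e^{t^2/2}/t$. Also $gz=o(1/t)$. This proves the inequality in (5). The equality in (5) follows by integrating (7) between $t-(1+o(1))/t$ and $t$.

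**Step 2: honesty of the randomized rule.** Fix $\varepsilon\in(0,1/2)$, and take $a$ small enough that $z\ge1/(\varepsilon-2\varepsilon^2)$. This implies
$$
z\ge1+1/\varepsilon\qquad\text{and}\qquad z+1\le(1-\varepsilon)(1+2\varepsilon)z.
$$
Put $\lambda=(1+2\varepsilon)t$. We verify (8).

For $q>0$, the first term of $w$ contributes $\bar\Phi(z-q/\sigma)/a\ge1$. For $q\le-1/(\varepsilon\lambda)$, the right side of (8) is zero. In the remaining range, $\mathbb P(V<q)=e^{\lambda q}$, and there are two cases.

Suppose $\lambda\sigma\ge z+1$. Then $\delta:=|q|/\sigma\le1/(\varepsilon z)$. By (7), the hazard on $[z,z+\delta]$ is at most $z+\delta+1/z\le z+1$. So the first term of $w$ contributes
$$
\frac{\bar\Phi(z+\delta)}{\bar\Phi(z)}\ge e^{-(z+1)\delta}\ge e^{-\lambda\sigma\delta}=e^{\lambda q}.
$$

Suppose instead $\lambda\sigma<z+1$. Then $t\sigma<(1-\varepsilon)z$. For $R=q+\sigma(Z-z)$, completing the square gives
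$$
\mathbb E\big[e^{tR}\,\mathbb I\{R\le0\}\big]=e^{tq-z^2/2+(z-t\sigma)^2/2}\,\Phi(z-t\sigma-q/\sigma)\ge\tfrac12\,e^{tq-(1-\varepsilon^2)z^2/2}.
$$
So the second term of $w$ contributes at least $e^{tq}\ge e^{\lambda q}$. Lemma A.4(b) now gives honesty.

**Step 3: its limiting reach.** The first term of $w$ gives $\Psi(t)\ge g$. Using (7) and $\mathbb Ee^{tZ}=e^{t^2/2}$,
$$
\Psi(t+\varepsilon/t)\le ge^{-\varepsilon}+2e^{-\varepsilon^2z^2/2}\,\frac{\varphi(t)}{\varphi(z)}\le g\Big(e^{-\varepsilon}+2e^{-\varepsilon^2z^2/2}\,\frac{t+1/t}{z}\Big).
$$
This is below $g$ for small $a$, so $t\le s^\star\le t+\varepsilon/t$. By Lemma A.4(c), the limiting reach is $s^\star+V$. It is bounded and positive because $|V|\le1<t$, and
$$
\mathbb E(s^\star+V)=s^\star-\frac{1-e^{-1/\varepsilon}}{(1+2\varepsilon)t}.
$$
Letting $\varepsilon\to0$ sufficiently slowly with $a$ makes this $t-(1+o(1))/t$. ∎

**Proof of Theorem 3.5.** Fix $s\ge z$ and $b\in(a,1)$, and put $T=1-\rho^2$. For a Brownian motion $\beta$, define
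$$
M_r=\mathbb P(\beta_1>s\mid\beta_v,\,v\le r)=\bar\Phi\Big(\frac{s-\beta_r}{\sqrt{1-r}}\Big).
$$
Then $M_0\le a<b$. Let $\tau$ be the smaller of $T$ and the first time that $M_r=b$. Set
$$
K_\beta=N\big(\mu_0+\sigma_0\beta_\tau,\ \sigma_0^2(1-\tau)\big).
$$
By the strong Markov property, these kernels average to $F_0$. Their patchings lie in $\overline{\mathcal G_\rho}$. The endpoint fails if $W_n\le s$ and $M_\tau=b$, so Lemma A.2 gives
$$
\mathbb P(W_n\le s)\,\mathbb P(M_\tau=b)\le g.
$$

If $M_\tau<b$, then $\tau=T$ and $\beta_T<s-\rho z_b$. Hence
$$
\bar\Phi(s)=\mathbb EM_\tau\le b\,\mathbb P(M_\tau=b)+\mathbb P(\beta_1>s,\ \beta_T<s-\rho z_b).
$$
Given $\beta_1=y$, the law of $\beta_T$ is $N(Ty,T\rho^2)$. Since only $y>s$ contributes, the last probability is at most $\bar\Phi(s)\,\Phi((\rho s-z_b)/\sqrt T)$. Therefore
$$
\mathbb P(M_\tau=b)\ge b^{-1}\,\bar\Phi(s)\,\Phi\big((z_b-\rho s)/\sqrt T\big).
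$$
Letting $b\downarrow a$ proves the first claim.

For $s<z$, use $\mathbb P(W_n\le s)\le\mathbb P(W_n\le z)$. We then obtain (10) with its two subtracted terms divided by $\Phi((z-\rho t)/\sqrt T)$. This divisor tends to one when $\rho\sqrt{1+c}<1$. ∎

**Proof of Theorem 3.6.**

**Step 1: the lower bound.** For $\omega\sim N(0,1)$, let
$$
K_\omega=N\big(\mu_0+\sigma_0z_g\omega/h,\ \sigma_0^2z^2/h^2\big).
$$
These kernels average to $F_0$, and their patchings lie in $\overline{\mathcal H}$. Their standardized $(1-a)$-quantile is $(z_g\omega+z^2)/h$. By Lemma A.2,
$$
\mathbb E\chi(W_n)\le g,\qquad\text{where }\chi(s)=\bar\Phi\big((hs-z^2)/z_g\big).
$$
The tangent to $\chi$ at $h$ is $L(s)=g+h\varphi(z_g)(h-s)/z_g$. On $[z^2/h,\infty)$ the function $\chi$ is convex, so $\chi\ge L$ there. For smaller $s$, condition (6) gives $\chi(s)>1/2\ge L(0)\ge L(s^+)$. Thus $\chi(s)\ge L(s^+)$ everywhere, and $\mathbb EW_n^+\ge h$.

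**Step 2: an honest rule.** Use the split of Section 2.3 with unscaled residuals $R_i=Y_i-\hat\mu(X_i)$. Put $\delta=2e^{-2\sqrt m}$. If $\delta\ge g$, return $u=\infty$.

Otherwise, consider pairs $(G,\sigma)$, where $G$ is a law on $\mathbb R$ and $\sigma>0$. Let $\mathcal C$ contain the pairs for which $G*N(0,\sigma^2)$ is at Kolmogorov distance less than $m^{-1/4}$ from the empirical law of the residuals. With $\sup\emptyset=-\infty$, return $u=\hat\mu+\hat s$, where
$$
\hat s=\sup_{(G,\sigma)\in\mathcal C}\big\{z\sigma+G^{-1}(1-g+\delta)\big\}.
$$
This is lower semicontinuous in the residuals, hence measurable.

Under $N(\mu,\sigma^2)\in\mathcal H$, condition on the first half of the data, and let $G^\star$ be the law of $\mu(X)-\hat\mu(X)$. The residuals are i.i.d. from $G^\star*N(0,\sigma^2)$. Their empirical law is at Kolmogorov distance at least $\eta$ from this with probability at most $2e^{-2m\eta^2}$ (Massart, 1990). So $(G^\star,\sigma)\in\mathcal C$ with probability at least $1-\delta$.

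On that event, $\mu(X)+z\sigma>u(X)$ has conditional probability at most $g-\delta$. The rule is therefore honest.

**Step 3: its limit.** Suppose that $G_k*N(0,\sigma_k^2)$ converges weakly to $N(0,\sigma_0^2)$ and that $\delta_k\to0$. The characteristic functions satisfy
$$
\widehat G_k(v)\,e^{-\sigma_k^2v^2/2}\to e^{-\sigma_0^2v^2/2}.
$$
Since $|\widehat G_k|\le1$, we have $\limsup_k\sigma_k\le\sigma_0$. Along any subsequence with $\sigma_k\to\sigma$, Lévy's continuity theorem gives $G_k\Rightarrow N(0,\sigma_0^2-\sigma^2)$. Along it,
$$
z\sigma_k+G_k^{-1}(1-g+\delta_k)\to z\sigma+z_g\sqrt{\sigma_0^2-\sigma^2}\le\sigma_0h,
$$
by the Cauchy–Schwarz inequality. Under $F_0$, the empirical residual law converges in probability to $N(0,\sigma_0^2)$ in Kolmogorov distance. It follows that $\mathbb P(\hat s>\sigma_0h+\eta)\to0$ for every $\eta>0$.

Conversely, the pair $\big(G^\star*N(0,\sigma_0^2z_g^2/h^2),\ \sigma_0z/h\big)$ has the same convolution as the true pair. It therefore lies in $\mathcal C$ with probability tending to one. Since $G^\star$ concentrates at zero, its value in the supremum tends in probability to $\sigma_0(z^2+z_g^2)/h=\sigma_0h$. Hence $\hat s\to\sigma_0h$, and $W_n\to h$ in probability. ∎
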